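# FLUCTUATIONS OF THE OPTIMAL COST IN GENERALIZED BIN PACKING AND VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

We study the minimum cost of partitioning $n$ i.i.d. objects into feasible bins. The distribution of the objects is arbitrary. We assume that single objects are feasible, that bin costs are bounded, and that removing an object from a bin preserves feasibility and does not raise its cost. We show that the fluctuations of the optimum are governed by the set of optimal dual feasible functions, which is always nonempty and compact. If there is only one such function $u$, then the optimum satisfies a central limit theorem about its mean, and its variance per object tends to the variance of $u$. Uniqueness holds almost surely after an arbitrarily small random perturbation of the distribution. Without uniqueness a limit law need not exist, but every subsequential limit is a function of a Gaussian process whose gradient is a centered optimal dual function. The same results hold for the set covering relaxation. We apply them to vehicle routing with capacity and time window constraints.

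---

Bin packing and vehicle routing both ask for a cheapest partition of a set of objects into feasible groups. When the objects are drawn independently from a common distribution, the first order behavior of the optimal cost $b^*$ is well understood. The cost per object converges to a constant $\gamma$, and $b^*$ stays within $O(\sqrt n)$ of its mean (Rhee and Talagrand 1987, Coffman and Lueker 1991). A planner who sizes a fleet for a prescribed service level needs more, namely the variance and the distribution of $b^*$.

Federgruen and van Ryzin (1997) obtained these for their generalized bin packing problem when there are finitely many types of objects. The optimum is then within a constant of the value of a linear program of fixed size, and it is asymptotically normal if that program has a unique dual solution. For $d$ continuous attributes with a Lipschitz density, they discretize and bound $E[b^*]-n\gamma$ by $O(n^{d/(d+1)})$. This error is too large to reveal fluctuations of order $\sqrt n$. The difficulty is not only one of method: in general $E[b^*]-n\gamma$ can itself be much larger than $\sqrt n$.

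Our aim is a distribution theory that needs no discretization. We assume nothing about dimension, densities, monotonicity in the attributes, or the number of objects in a bin. For bounded bin costs that do not increase when objects are removed, we prove the following.

- Strong duality holds for every distribution, provided the dual constraints are imposed almost surely. The set $\mathcal U$ of optimal dual functions is compact in $L^2$, and expected marginal costs approach it (Theorems 1 and 2).
- The ratio $\operatorname{var}[b^*]/n$ lies asymptotically between the least and the greatest variance of a member of $\mathcal U$. If $\mathcal U=\{u\}$, then $b^*$ minus the sum of the prices $u(W_i)$ of the objects has variance $o(n)$, which gives a central limit theorem (Theorem 3). This is the generic case (Theorem 4).
- In all cases, every subsequential limit law is that of a function of a Gaussian process with gradient in $\mathcal U-\gamma$ (Theorem 5).
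- The set covering relaxation behaves in the same way. When the dual is unique, the integrality gap has variance $o(n)$ (Theorem 6).

Theorem 7 applies these results to routing with time windows. Our limit theorems are centered at the mean and come with no rate of convergence. When $\mathcal U$ has several elements, we constrain the limit laws but do not identify them.

Several earlier results are close to ours. Rhee and Talagrand (1989, 1991) and Federgruen and van Ryzin (1997) characterized $\gamma$ by dual feasible functions in one dimension, and under distributional assumptions in higher dimensions. Hladký et al. (2016) proved a duality theorem with almost everywhere constraints for tilings in graphons, and studied weak limits of dual solutions. Rhee and Talagrand (1993) found the limit law of the one-dimensional dual bin packing problem, which is the supremum of a Gaussian process. Klatt et al. (2020) give limit laws for linear programs of fixed size. Central limit theorems are also known for several problems with independent random edges or edge costs (Cao 2019, Glasgow et al. 2024, Mordant 2026). To our knowledge, none was available for multidimensional packing or time window routing with continuous attributes.

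The closest work in method is that of del Barrio and Loubes (2019) on optimal transport. We take from them the plan of proving stability of the dual solution and then linearizing about the mean. Their linearization applies the Efron–Stein inequality to the effect of changing one sample point. That step fails for integer programs: one more object requires either no new bin or one, and this increment cannot approximate a fractional price. We work instead with the marginal cost *averaged over the objects not yet revealed*. We show that it is nearly dual feasible, that it is nearly optimal for every large $n$, and that nearly optimal duals are strongly precompact.

Section 1 defines the model. Section 2 treats duality and marginal costs. Section 3 derives the limit theorems, and Section 4 turns to routing.

## 1. THE PACKING MODEL

### 1.1. Definitions and Examples

Objects are points of a standard Borel space $X$. A *set* of objects is a finite list in which order is ignored and equal values count as distinct objects. Commas denote the union of lists. Every set $B$ has a cost $c(B)\in[0,1]\cup\{\infty\}$, with $c$ Borel on each $X^k$ and $c(\emptyset)=0$. We call $B$ a *feasible bin* if $c(B)<\infty$. Throughout, we assume:

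**A1.** *Every single object is a feasible bin.*

**A2.** *If $B'\subseteq B$, then $c(B')\le c(B)$.*

Let $b^*(S)$ be the least total cost of a partition of $S$ into feasible bins. We speak of *unit costs* when every nonempty feasible bin costs one. This is the problem of Federgruen and van Ryzin, without their properties P3 and P4, and it includes vector and rectangular packing in any dimension. General costs allow for several kinds of containers and for tour lengths.

Let $W_1,W_2,\dots$ be independent with an arbitrary distribution $\mu$. Write $S_n=(W_1,\dots,W_n)$, $f(n)=E[b^*(S_n)]$ and $[n]=\{1,\dots,n\}$. Norms, inner products and distances are those of $L^2(\mu)$ and its tensor powers.

### 1.2. Known Results

Properties A1 and A2 give

$$b^*(S)\le b^*(S,S')\le b^*(S)+b^*(S'),\qquad b^*(\{w\})\le1. \tag{1}$$

Thus $f$ is nondecreasing, subadditive and 1-Lipschitz, and

$$\gamma=\lim_n f(n)/n=\inf_n f(n)/n\in[0,1].$$

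The bounded differences inequality (McDiarmid 1989) gives

$$P\{|b^*(S_n)-f(n)|>t\}\le2e^{-2t^2/n}, \tag{2}$$

so $b^*(S_n)/n\to\gamma$ (a.s.).

We use the decomposition of Hoeffding (1948); see also Efron and Stein (1981). For a fixed set $T$, the symmetric statistic $H=b^*(T,S_L)$ is a sum of orthogonal terms,

$$H=E[H]+\sum_{k=1}^L\ \sum_{I\subseteq[L],\,|I|=k}h_k(W_I), \tag{3}$$

where $h_k$ is symmetric and has mean zero in each variable. Conditioning on some of the objects retains exactly the terms that involve only those objects. By (1), $H$ ranges over an interval of length at most one when a single object varies. Hence

$$\sum_k\binom{L-1}{k-1}\|h_k\|^2=E[\operatorname{var}(H\mid W_2,\dots,W_L)]\le\frac14,\qquad \operatorname{var}[H]=\sum_k\binom Lk\|h_k\|^2\le\frac L4. \tag{4}$$

## 2. DUAL FEASIBLE FUNCTIONS AND MARGINAL COSTS

Call a Borel function $u:X\to[0,1]$ *dual feasible* if $\sum_{i\le k}u(W_i)\le c(S_k)$ (a.s.) for every $k$. Almost surely all subsets of a sample then satisfy their constraints, so an equivalent condition is

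$$\sum_{i=1}^k u(W_i)\le b^*(S_k)\quad\text{(a.s.) for every }k. \tag{5}$$

Let $\mathcal D$ be the set of these functions, identified when they agree $\mu$-almost everywhere. Taking expectations in (5) gives $\int u\,d\mu\le\gamma$. The set of *optimal dual functions* is

$$\mathcal U=\Big\{u\in\mathcal D:\int u\,d\mu=\gamma\Big\}.$$

### 2.1. A Compactness Lemma

We measure the violation of (5) only through averages over product sets. For a bounded Borel function $v$, an integer $k\ge1$ and $0<\delta\le1$, let

$$V_{k,\delta}(v)=\sup E\Big[\sum_{i=1}^k v(W_i)-b^*(S_k)\ \Big|\ W_1\in A_1,\dots,W_k\in A_k\Big],$$

where the supremum is over Borel sets with $\mu(A_i)\ge\delta$.

**Lemma 1.** *Let $v_j:X\to[-1,2]$ satisfy $\int v_j\,d\mu=\gamma$ and $\limsup_jV_{k,\delta}(v_j)\le0$ for all $k$ and $\delta$. Then a subsequence converges in $L^2(\mu)$ to a member of $\mathcal U$.*

**Proof.** Pass to a subsequence along which, for every rational $t$, the indicator of $\{v_j>t\}$ converges weakly in $L^2(\mu)$ to a function $p_t:X\to[0,1]$. Take $p_t\equiv1$ for $t<-1$ and $p_t\equiv0$ for $t\ge2$. Define

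$$v(w)=\sup\{t\in\mathbb Q:p_t(w)>0\}.$$

Fix rationals $t_1,\dots,t_k$ and Borel sets $A_1,\dots,A_k$. We claim that

$$\int_{A_1\times\cdots\times A_k}\Big(\sum_it_i-b^*(w_1,\dots,w_k)\Big)\prod_ip_{t_i}(w_i)\,d\mu^k\le0. \tag{6}$$

This is trivial if some $\int_{A_i}p_{t_i}\,d\mu$ vanishes. Otherwise there is a $\delta>0$ such that the sets $A_{ij}=A_i\cap\{v_j>t_i\}$ have measure at least $\delta$ for large $j$. The integral of $\sum_it_i-b^*$ over $\prod_iA_{ij}$ is then at most $\max\{V_{k,\delta}(v_j),0\}$, which tends to zero. The indicator of $\prod_iA_{ij}$ converges weakly in $L^2(\mu^k)$ to $\prod_i1_{A_i}(w_i)p_{t_i}(w_i)$, as one sees by testing against product functions. This proves (6).

Since (6) holds on all rectangles, the monotone class theorem shows that its integrand is nonpositive almost everywhere. There are countably many choices of the $t_i$, so $v$ satisfies (5). Applying (5) to the objects at which $v$ is positive, and using (1), we see that $v^+$ satisfies (5) as well. Hence $v^+\in\mathcal D$, and

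$$\int v\,d\mu\le\int v^+d\mu\le\gamma.$$

For rational $t$ we have $p_t=0$ on $\{v<t\}$, so $\mu\{v<t<v_j\}\to0$. Letting $t$ range over a fine finite grid gives $\mu\{v_j>v+\epsilon\}\to0$ for every $\epsilon>0$. Therefore $\int(v_j-v)^+d\mu\to0$. Now

$$\int|v_j-v|\,d\mu=2\int(v_j-v)^+d\mu+\int v\,d\mu-\gamma .$$

The left side is nonnegative, so $\int v\,d\mu=\gamma$. It follows that $v=v^+\in\mathcal U$ and that $v_j\to v$ in $L^1$. By boundedness the convergence also holds in $L^2$. □

### 2.2. The Savings from Deleting Objects

By subadditivity, $m$ additional objects cost at most $f(m)$, which is about $m\gamma$. The law of large numbers gives the reverse inequality only on average over $n$. We need it for every large $n$. We obtain it by breaking up some bins of an optimal solution in such a way that the objects released form ordinary random samples.

**Lemma 2.** *For every $\eta>0$ there is an $m_0$ such that, for each $m\ge m_0$ and all sufficiently large $n$,*

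$$\gamma-\eta\le\frac{f(n)-f(n-m)}m\le\frac{f(m)}m\le\gamma+\eta .$$

**Proof.** Only the first inequality needs proof. Take an optimal partition of $S_n$, breaking ties by a fixed ordering of the partitions of $[n]$. For an integer $K\ge1$, call a bin *small* if it has at most $K$ objects, and *large* otherwise. Let $C_K$ be the total cost of the large bins.

Place the objects in an array with $n$ rows and $K$ columns. Each small bin receives a row of its own, and each large bin $B$ is spread over $\lceil|B|/K\rceil$ rows of its own. All other cells are empty. Draw $mK$ rows independently and uniformly, with replacement, and give each draw an independent uniform cyclic shift. Let $R_j\subseteq[n]$ be the set of indices that appear in column $j$ of the result. We also write $R_j$ for the corresponding objects.

Given $S_n$, the $mK$ entries of column $j$ are independent. Each equals any specified index with probability $1/(nK)$, and is empty with probability $1-1/K$. Thus the index set $R_j$ is independent of $S_n$. Its size is at most a binomial variable with mean $m$ and variance at most $m$. Since $f$ is nondecreasing and 1-Lipschitz,

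$$E[b^*(R_j)]\le f(m)+\sqrt m,\qquad E[b^*(S_n\setminus R_1)]\ge f(n-m)-\sqrt m . \tag{7}$$

To pack $S_n\setminus R_1$, discard the small bins that were drawn and keep all other bins. Every object still to be packed lies in one of $R_2,\dots,R_K$, and we pack these sets separately. A given small bin is drawn with probability $p=1-(1-1/n)^{mK}$. By (1),

$$E[b^*(S_n\setminus R_1)]\le f(n)-p\big(f(n)-E[C_K]\big)+\sum_{j=2}^KE[b^*(R_j)]. \tag{8}$$

We have $mK/n-(mK/n)^2\le p\le mK/n$ and $n\gamma\le f(n)\le n$. Combining (7) and (8) therefore gives

$$\frac{f(n)-f(n-m)}m\ge\gamma-(K-1)\Big(\frac{f(m)}m-\gamma\Big)-\frac K{\sqrt m}-\frac{mK^2}n-\frac{KE[C_K]}n . \tag{9}$$

A bin $B$ costs at most one and is large for fewer than $|B|$ values of $K$. Hence $\sum_{K\ge1}C_K\le n$. For any $J\ge2$ and any $n$, some $K\le J$ must then satisfy

$$\frac{KE[C_K]}n\le\Big(\sum_{l\le J}\frac1l\Big)^{-1}\le\frac1{\log J}.$$

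Use this $K$ in (9). The lemma follows by choosing first $J$, then $m$, and then $n$ sufficiently large. □

### 2.3. Convergence of Marginal Costs

Suppose that a set $T$ has been revealed and that $L$ more objects are to come. Define the normalized marginal cost of the next object by

$$v_{T,L}(w)=\gamma+E[b^*(T,w,W_2,\dots,W_L)]-E[b^*(T,S_L)].$$

This function takes values in $[-1,2]$ and has integral $\gamma$. For $m\le L$, put

$$\Delta_m(T,L)=\frac1mE[b^*(T,S_L)-b^*(T,S_{L-m})].$$

By (1), $\Delta_m(T,L)\le f(m)/m$.

**Lemma 3.** *If $m\le L$ is a multiple of $k$, then for every $T$ and $\delta$,*

$$V_{k,\delta}(v_{T,L})\le k\big(\gamma-\Delta_m(T,L)\big)+k\delta^{-m}L^{-1/2}.$$

**Proof.** Write $v=v_{T,L}$, $\Delta=\Delta_m(T,L)$ and $H=b^*(T,S_L)$. In (3) we have $h_1=v-\gamma$, so

$$E[H\mid S_m]=E[H]+\sum_{i=1}^m(v(W_i)-\gamma)+\rho .$$

Since $\binom ml\le(m/L)^l\binom Ll$, the bound (4) gives

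$$E[\rho^2]=\sum_{l=2}^m\binom ml\|h_l\|^2\le\Big(\frac mL\Big)^2\operatorname{var}[H]\le\frac{m^2}{4L}.$$

On the other hand, packing $S_m$ separately shows that $E[H\mid S_m]\le E[H]-m\Delta+b^*(S_m)$. Therefore

$$\sum_{i=1}^mv(W_i)-b^*(S_m)\le m(\gamma-\Delta)+|\rho| .$$

Split $S_m$ into $m/k$ blocks of length $k$, and bound $b^*(S_m)$ by the sum of the optimal costs of the blocks. Now take expectations conditional on every block lying in $A_1\times\cdots\times A_k$. This event has probability at least $\delta^m$, so the conditional mean of $|\rho|$ is at most $\delta^{-m}mL^{-1/2}$. Dividing by $m/k$ completes the proof. □

**Theorem 1.** *For every $\mu$, the set $\mathcal U$ is nonempty, convex and compact in $L^2(\mu)$. In particular, $\gamma=\max_{u\in\mathcal D}\int u\,d\mu$.*

**Proof.** We have $\Delta_m(\emptyset,L)=(f(L)-f(L-m))/m$. Lemmas 2 and 3, with $m$ a large multiple of $k$, give $\limsup_LV_{k,\delta}(v_{\emptyset,L})\le k\eta$ for every $\eta>0$. Lemma 1 then produces a member of $\mathcal U$. Convexity is clear. Every sequence in $\mathcal U$ satisfies the hypotheses of Lemma 1, which proves compactness. □

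**Remark.** The constraints cannot in general be imposed everywhere. Consider vector packing with $\mu$ uniform on the segment $\{(t,1-t):0\le t\le 1\}$. Almost surely no two objects fit together, so $\gamma=1$. Yet $(t,1-t)$ fits with $(1-t,t)$, so a function that satisfies all constraints has integral at most $1/2$.

For $1\le i\le n$, let $v_{n,i}=v_{S_{i-1},\,n-i+1}$. This random function depends only on $W_1,\dots,W_{i-1}$.

**Theorem 2.** *For every $\mu$,*

$$\lim_{L\to\infty}\ \sup_{(n,i):\ n-i+1\ge L}E\big[\operatorname{dist}(v_{n,i},\mathcal U)^2\big]=0 .$$

**Proof.** Fix $\epsilon>0$. There is a $K$ with the following property: if $v:X\to[-1,2]$ has integral $\gamma$ and $V_{k,1/K}(v)\le1/K$ for all $k\le K$, then $\operatorname{dist}(v,\mathcal U)\le\epsilon$. Otherwise, counterexamples for $K=1,2,\dots$ would contradict Lemma 1.

Apply Lemma 2 with $\eta=\epsilon/(4K^2)$, and fix a multiple $m\ge m_0$ of $K!$. Let $n-i+1\ge L$, where $L$ is large, and put $\Delta=\Delta_m(S_{i-1},n-i+1)$. Then $\Delta\le\gamma+\eta$ always, while

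$$E[\Delta]=\frac{f(n)-f(n-m)}m\ge\gamma-\eta .$$

Markov's inequality for $\gamma+\eta-\Delta$ shows that $\gamma-\Delta\le1/(2K^2)$ with probability at least $1-\epsilon$. On this event Lemma 3 gives, for all $k\le K$ and $L$ large enough,

$$V_{k,1/K}(v_{n,i})\le\frac1{2K}+K^{m+1}L^{-1/2}\le\frac1K .$$

The distance to $\mathcal U$ is then at most $\epsilon$, and it never exceeds 2. Its mean square is thus at most $\epsilon^2+4\epsilon$. □

## 3. THE ASYMPTOTIC DISTRIBUTION OF THE OPTIMAL COST

### 3.1. The Variance and the Central Limit Theorem

For $u\in\mathcal U$, let $\sigma^2(u)=\operatorname{var}[u(W_1)]=\|u-\gamma\|^2$. Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $\sigma(u)$ over $\mathcal U$.

**Theorem 3.** (a) *For every $\mu$,*

$$\sigma_-^2\le\liminf_n\frac{\operatorname{var}[b^*(S_n)]}n\le\limsup_n\frac{\operatorname{var}[b^*(S_n)]}n\le\sigma_+^2 .$$

(b) *If $\mathcal U=\{u\}$, then*

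$$\operatorname{var}\Big[b^*(S_n)-\sum_{i=1}^nu(W_i)\Big]=o(n). \tag{10}$$

*Consequently $(b^*(S_n)-f(n))/\sqrt n$ converges in distribution, and with all moments, to $N(0,\sigma^2(u))$.*

**Proof.** Revealing the objects one at a time gives the martingale decomposition

$$b^*(S_n)-f(n)=\sum_{i=1}^n\big(v_{n,i}(W_i)-\gamma\big).$$

Thus $\operatorname{var}[b^*(S_n)]=\sum_iE\|v_{n,i}-\gamma\|^2$. With $D_{n,i}=\operatorname{dist}(v_{n,i},\mathcal U)\le2$, we have

$$\sigma_--D_{n,i}\le\|v_{n,i}-\gamma\|\le\sigma_++D_{n,i}.$$

Theorem 2 gives $\sum_iE[D_{n,i}^2]=o(n)$, and (a) follows.

If $\mathcal U=\{u\}$, the variables $v_{n,i}(W_i)-u(W_i)$ are also martingale differences. The variance in (10) therefore equals $\sum_iE[D_{n,i}^2]$. The classical central limit theorem gives the limit law, and (2) gives convergence of the moments. □

Part (a) determines the order of the variance in many cases where the dual is not unique.

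**Corollary 1.** *Assume unit costs. Let $M\le\infty$ be the supremum of those $k$ for which $S_k$ is a feasible bin with positive probability. If $\gamma>1/M$, where $1/\infty=0$, then $\operatorname{var}[b^*(S_n)]=\Theta(n)$. This holds for vector and rectangular packing, in every dimension, whenever $\mu$ has a density and its support contains the origin.*

**Proof.** By compactness, $\sigma_-=0$ only if the constant function $\gamma$ is dual feasible, which requires $\gamma\le1/M$. In the packing problems named, $M=\infty$, while $\gamma$ is at least the mean of the first coordinate or of the volume, respectively. □

### 3.2. Uniqueness Is Generic

The next result is a form of the classical fact that convex functions are differentiable at typical points. Let $\psi_1,\psi_2,\dots$ be Borel functions, bounded in absolute value by one, whose span is dense in $L^2(\mu)$. Let $a_j>0$ with $\sum_ja_j<1$. For $\theta\in(-1,1)^{\mathbb N}$, put $g_\theta=1+\sum_ja_j\theta_j\psi_j$, and let $\mu_\theta$ be the probability measure proportional to $g_\theta\,d\mu$.

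**Theorem 4.** *If the $\theta_j$ are independent and uniform on $(-1,1)$, then with probability one the problem with distribution $\mu_\theta$ has a unique optimal dual function.*

**Proof.** The measures $\mu_\theta$ and $\mu$ have the same null sets, and hence the same set $\mathcal D$. By Theorem 1, the optimal duals for $\mu_\theta$ are the maximizers in

$$\Gamma(\theta)=\max_{u\in\mathcal D}\int ug_\theta\,d\mu .$$

The function $\Gamma$ is convex in each coordinate. By Fubini's theorem, all its partial derivatives exist at almost every $\theta$. At such a point, any maximizer $u$ supplies a supporting line in coordinate $j$, so $a_j\int u\psi_j\,d\mu=\partial\Gamma/\partial\theta_j$ for every $j$. These equations determine $u$. □

On $[0,1]^d$ one may take the $\psi_j$ to be the monomials and let the $a_j$ be small and rapidly decreasing. The central limit theorem thus holds after an arbitrarily small smooth reweighting of any given distribution.

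### 3.3. Limit Laws without Uniqueness

Let $\mathcal H$ be the mean zero subspace of $L^2(\mu)$. Let $\{G(e):e\in\mathcal H\}$ be the centered Gaussian process with covariance $\langle e,e'\rangle$; it is the limit of $n^{-1/2}\sum_ie(W_i)$. For symmetric $g\in\mathcal H^{\otimes k}$, let $I_k(g)$ be the multiple Wiener integral with respect to $G$, so that $E[I_k(g)^2]=k!\|g\|^2$. We use two standard facts.

First, if $\sum_k\|g_k\|^2/(k-1)!<\infty$, then $\Phi=\sum_{k\ge1}I_k(g_k)/k!$ has a Malliavin gradient $D\Phi$. This is the random element of $\mathcal H$ given by

$$\langle D\Phi,e\rangle=\sum_{k\ge1}\frac{I_{k-1}(\langle g_k,e\rangle)}{(k-1)!},$$

where $\langle g_k,e\rangle$ integrates the last variable against $e$ (Nualart 2006, Section 1.2). For a smooth function of finitely many coordinates of $G$, it is the ordinary gradient.

Second, for fixed symmetric $g_k\in\mathcal H^{\otimes k}$, $k\le K$, the sums $n^{-k/2}\sum_{I\subseteq[n],|I|=k}g_k(W_I)$ converge jointly in distribution to the variables $I_k(g_k)/k!$ (Dynkin and Mandelbaum 1983).

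**Theorem 5.** *For every $\mu$, each subsequence of $Y_n=(b^*(S_n)-f(n))/\sqrt n$ has a further subsequence that converges in distribution to a variable $\Phi$ of the above form with*

$$D\Phi\in\mathcal U-\gamma\quad\text{(a.s.)}.$$

**Proof.** Let $h_{n,k}$ be the kernels in (3) for $b^*(S_n)$, and put $g_{n,k}=n^{(k-1)/2}h_{n,k}$. For $0\le N<n$, conditioning in (3) gives

$$Y_n=\sum_kn^{-k/2}\sum_{I\subseteq[n],\,|I|=k}g_{n,k}(W_I), \tag{11}$$

$$v_{n,N+1}(w)-\gamma=\sum_kn^{-(k-1)/2}\sum_{I\subseteq[N],\,|I|=k-1}g_{n,k}(W_I,w). \tag{12}$$

By (4), the sequence $(g_{n,k})_n$ is bounded for each $k$. Also by (4), the terms with $k>K$ have total mean square at most $1/(4K)$ in (11), and total mean squared norm at most $(N/(n-1))^K/4$ in (12).

We claim that $(g_{n,k})_n$ is precompact. Given $\epsilon>0$, Theorem 1 provides an orthogonal projection $P$ of finite rank on $\mathcal H$ such that $Q=\mathrm{Id}-P$ satisfies $\|Q(u-\gamma)\|\le\epsilon$ for all $u\in\mathcal U$. Let $Q_k$ denote $Q$ acting on the $k$th variable. Take $N=\lfloor n/2\rfloor$. By orthogonality in (12) and Theorem 2,

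$$\binom N{k-1}n^{-(k-1)}\|Q_kg_{n,k}\|^2\le E\|Q(v_{n,N+1}-\gamma)\|^2\le\epsilon^2+o(1).$$

Telescoping and symmetry give $\|g_{n,k}-P^{\otimes k}g_{n,k}\|\le k\|Q_kg_{n,k}\|$. So the sequence eventually lies within $O_k(\epsilon)$ of a bounded finite-dimensional set, which proves the claim.

Pass to a subsequence along which $g_{n,k}\to g_k$ for every $k$. By (4) and Fatou's lemma, $\sum_k\|g_k\|^2/(k-1)!\le1/4$. In finitely many terms of (11), replacing $g_{n,k}$ by $g_k$ causes an error that vanishes in $L^2$. The Dynkin–Mandelbaum theorem and the tail bound then show that $Y_n$ converges in distribution to $\Phi=\sum_kI_k(g_k)/k!$.

Now fix $e\in\mathcal H$ and $0<t<1$, and take $N=\lfloor tn\rfloor$. The same argument, applied to (12), shows that $\langle v_{n,N+1}-\gamma,e\rangle$ converges in distribution to

$$\sum_{k\ge1}t^{(k-1)/2}\,\frac{I_{k-1}(\langle g_k,e\rangle)}{(k-1)!}.$$

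By Theorem 2, this limit is almost surely at most $\max_{u\in\mathcal U}\langle u-\gamma,e\rangle$. As $t\uparrow1$ it converges in $L^2$ to $\langle D\Phi,e\rangle$, which therefore obeys the same bound. Finally, let $e$ range over a countable dense subset of $\mathcal H$. Since $\mathcal U-\gamma$ is compact and convex, it contains $D\Phi$ almost surely. □

The following example shows that subsequences are needed in Theorem 5, and that $f(n)$ cannot be replaced by $n\gamma$ in Theorem 3.

**Example 1.** Take unit costs and types $A,B,C_1,C_2,\dots$. The feasible bins are the singletons and the pairs $\{A,B\}$, $\{A,C_j\}$ and $\{C_j,C_j\}$. The $C$-types have total probability $1/2$. For each $l\ge1$, let $N_l=8^{9^l}$ of them have probability $N_l^{-4/3}$ each, and give the remaining mass to one further $C$-type.

Let $z_A,z_B,z_C$ count the objects of each class, and let $O_n$ count the $C$-types that occur an odd number of times. Objects of type $B$, and one object of each odd $C$-type, remain unpaired unless objects of type $A$ are used. Any surplus of type $A$ can be absorbed, two at a time, by splitting $C$-pairs. Thus, whenever $z_A\le z_B+z_C$,

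$$b^*(S_n)=\frac n2+\frac12(z_B+O_n-z_A)^++O(1).$$

We have $\operatorname{var}[O_n]=o(n)$. Indeed, the first $r$ types contribute at most $r$ to $O_n$, and by the Efron–Stein inequality the contribution of the others has variance $O(n\sum_{j>r}\mu(C_j))$. Counting the types that occur exactly once gives $E[O_n]\ge(1-o(1))n^{2/3}$ along $n=N_l$. Along $n=N_l^3$,

$$E[O_n]\le1+\sum_{i\le l}N_i+n\sum_{i>l}N_i^{-1/3}=O(n^{1/3}).$$

If $\mu(A)=\mu(B)=1/4$, let $\xi$ be $N(0,1/2)$. Then $Y_n$ tends in distribution to $\xi/2$ along the first sequence and to $(\xi^+-E[\xi^+])/2$ along the second. There is no limit law.

If instead $\mu(A)=1/8$ and $\mu(B)=3/8$, the optimal dual is unique, with values $0$, $1$ and $1/2$ on the three classes. Theorem 3(b) applies, although $f(n)-n\gamma=E[O_n]/2+O(1)$ is at least of order $n^{2/3}$ along $n=N_l$.

### 3.4. The Set Covering Relaxation

Let $b^{LP}(S)$ be the minimum of $\sum_Bc(B)x_B$ over weights $x_B\ge0$ on the nonempty feasible subsets of $S$, subject to $\sum_{B\ni i}x_B\ge1$ for every object $i$. Bramel and Simchi-Levi (1997) showed that its relative integrality gap vanishes in a probabilistic model of routing with time windows.

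**Theorem 6.** *For every $\mu$, $b^*(S_n)-b^{LP}(S_n)=o(n)$ (a.s.). Theorems 2, 3 and 5 hold for $b^{LP}$, with its own mean and marginal costs and with the same set $\mathcal U$. If $\mathcal U$ is a single function, then*

$$\operatorname{var}[b^*(S_n)-b^{LP}(S_n)]=o(n).$$

**Proof.** For $u\in\mathcal D$ we have $\sum_iu(W_i)\le b^{LP}(S_n)\le b^*(S_n)$ (a.s.). With Theorem 1, this proves the first assertion and shows that $b^{LP}$ has the same constant $\gamma$. It also shows that (5) defines the same set $\mathcal D$ when $b^{LP}$ replaces $b^*$. The function $b^{LP}$ satisfies (1), and apart from Lemma 2 the proofs used nothing else. It remains to adapt (8).

By A2, choose an optimal $x$ with $\sum_{B\ni i}x_B=1$ for all $i$. Let $C_K=\sum_{|B|>K}c(B)x_B$, so that again $\sum_KC_K\le n$. Form rows as before, give each row of $B$ the weight $x_B$, and add an empty row to bring the total weight to $n$. Draw $mK$ rows with probabilities proportional to their weights, and shift them at random. Each column has the same distribution as before, so (7) holds.

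Condition on $S_n$ and on the first column. For a small bin $B$, let $y_B$ be the conditional expected number of times it is drawn, and let $N_B$ be the number of entries of the first column that belong to $B$. An entry belonging to $B$ came from its row with probability $x_B$. An empty entry came from that row with probability at most $x_B/n$. Hence

$$y_B\le x_B(N_B+mK/n).$$

Given $S_n$, the variable $N_B$ is binomial with mean at most $mK/n$. For $n\ge mK$ we obtain

$$E\sum_{B\text{ small}}(y_B-x_B)^+\le E\sum_{B\text{ small}}x_B\Big(N_B(N_B-1)+\frac{mK}nN_B\Big)\le\frac{2(mK)^2}n .$$

Replace $x_B$ by $(x_B-y_B)^+$ for each small $B$. Add the conditional expectation of the following cover: optimal fractional covers of $R_2,\dots,R_K$, together with one singleton for each repeated entry within these columns.

An object $i\notin R_1$ loses coverage at most $\sum_{B\ni i}y_B$. This is at most its conditional expected number of appearances in columns $2,\dots,K$, and the added cover restores that much. We therefore have a fractional cover of $S_n\setminus R_1$.

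For fixed $m$ and $K$, the expected number of repeated entries is $O(1/n)$. Since $E[y_B\mid S_n]=mKx_B/n$, we get (8) for $b^{LP}$, with $p=mK/n$ and an additional error $O(1/n)$. Lemma 2 follows as before. The last assertion follows from (10) for $b^*$ and for $b^{LP}$. □

## 4. VEHICLE ROUTING WITH CAPACITY AND TIME WINDOW CONSTRAINTS

We use the routing model of Federgruen and van Ryzin. A customer has a location $x$ in the plane, at distance $d(x)\le R$ from the depot, and an attribute vector $a=(w,s,e,r)\in[0,1]^4$ with $s+e+r\le1$. Its demand is $w$, and its service takes time $s$ and must be performed within $[e,1-r]$. Vehicles have unit capacity and unit speed, and travel from and to the depot may take place outside $[0,1]$.

Starting each service as early as possible shows that customers $1,\dots,k$ can be visited in that order exactly when $\sum_iw_i\le1$ and

$$e_i+\sum_{l=i}^js_l+\sum_{l=i}^{j-1}|x_{l+1}-x_l|+r_j\le1\qquad\text{for all }i\le j. \tag{13}$$

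Let $Z_n$ be the least total length of feasible tours that serve $n$ i.i.d. customers.

The *scheduling problem* is the unit cost problem on the attribute vectors obtained by deleting the travel times from (13). In this section $\mu$ is the distribution of $a$, and $\gamma$, $\mathcal D$, $\mathcal U$ and $\sigma_\pm$ refer to the scheduling problem. We write $d$ for the distance of a random customer from the depot.

**Theorem 7.** (a) *For every joint distribution of locations and attributes, Theorems 1–6 apply to $Z_n/(2R+1)$, with the dual feasible functions of the routing problem.*

(b) *Suppose that the location is independent of the attributes and that $\mu$ has a density. Then every limit point of $\operatorname{var}[Z_n]/n$ lies between the two values*

$$4\gamma^2\operatorname{var}[d]+4E[d^2]\,\sigma_\pm^2 .$$

*If in addition $\mathcal U=\{u\}$, then $Z_n-\sum_i2d(x_i)u(a_i)$ has variance $o(n)$, and in distribution*

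$$\frac{Z_n-E[Z_n]}{\sqrt n}\to N\big(0,\ 4\gamma^2\operatorname{var}[d]+4E[d^2]\,\sigma^2(u)\big).$$

**Proof.** Let the cost of a set of customers be the length of its shortest feasible tour. By (13), this length is at most $2R+1$. Property A1 is clear, and A2 follows from the triangle inequality. This proves (a).

For (b), we identify the optimal duals of the routing problem, working in the original units. If $u\in\mathcal D$, then $2d(x)u(a)$ is dual feasible for routing. Indeed, the attributes on a feasible tour form a feasible bin of the scheduling problem, and the tour has length at least $2\max_id(x_i)$. The routing constant is thus at least $2\gamma E[d]$.

Conversely, let $v(x,a)$ be dual feasible for routing, and fix $k$. Since $\mu$ has a density, almost every feasible scheduling bin $(a_1,\dots,a_k)$ has an ordering in which all the time constraints are strict. By Fubini's theorem we may also assume that the dual constraint for $v$ holds at these attributes for almost all locations.

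For such a bin, any locations $x_1,\dots,x_k$ in a sufficiently small dyadic square $Q$ give a feasible tour. For each $x\in Q$ its length is at most $2d(x)+(k+1)\operatorname{diam}Q$. Average the dual constraint over independent locations conditioned to lie in $Q$, and let $Q$ shrink to $x$. The martingale convergence theorem gives

$$\sum_{i=1}^kv(x,a_i)\le2d(x)\qquad\text{for almost every }x .$$

By Fubini's theorem again, for almost every $x$ we have $v(x,\cdot)=2d(x)u_x$ with $u_x\in\mathcal D$. Hence $E[v]\le2\gamma E[d]$. If $v$ is optimal, then equality holds, and $u_x\in\mathcal U$ for almost every $x$ with $d(x)>0$. Conditioning on the location now gives

$$\operatorname{var}[v]=4\gamma^2\operatorname{var}[d]+4E\big[d(x)^2\sigma^2(u_x)\big].$$

If $\mathcal U=\{u\}$, the only optimal routing dual is $2d(x)u(a)$. Theorem 3 completes the proof. □

**Remark.** Part (b) also holds for the model without time windows (Bramel et al. 1992), if demands are independent of locations and have a bounded density. Classical bin packing then takes the place of the scheduling problem. Tour lengths are now unbounded. However, the proof of Theorem 3 used the bound on the cost of bins with several objects only to control the last term of (9).

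That term can be bounded directly. The shortest tour through $k$ customers has length $O(\sqrt k)$ (Few 1955), so a tour with more than $K$ customers costs $O(K^{-1/2})$ per customer. At least half of its customers have demand at most $2/K$, so the expected number of customers on such tours is $O(n/K)$. Thus $KE[C_K]/n=O(K^{-1/2})$, and Lemma 2 follows with a large fixed $K$.

**Example 2.** In this last model, let demands be uniform on $[0,1/2]$. We show that the only optimal dual of the bin packing problem is $u(w)=w$.

Given $u\in\mathcal U$, replace $u(w)$ by the essential supremum of $u$ on $[0,w]$. The new function satisfies every constraint with positive sizes and dominates $u$ almost everywhere. By optimality it equals $u$ almost everywhere.

Two copies of the pair $(w,1/2-w)$ fit in a bin, so $u(w)+u(1/2-w)\le1/2$. Since $\gamma\ge1/4$, equality holds almost everywhere. If $w_1+w_2+w_3=1$ with all $w_i\in(0,1/2)$, then

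$$\sum_iu(w_i)\le1\qquad\text{and}\qquad2\sum_iu(1/2-w_i)\le1 .$$

Hence $\sum_iu(w_i)=1$ for almost every such triple. Differentiating in $w_1$ and $w_2$, in the sense of distributions, shows that $u$ is affine. The two identities then force $u(w)=w$.

Thus $\gamma=1/4$ and $\sigma^2(u)=1/48$. For any bounded distribution of locations, independent of the demands,

$$\frac{Z_n-E[Z_n]}{\sqrt n}\to N\Big(0,\ \tfrac13E[d^2]-\tfrac14E[d]^2\Big)\quad\text{in distribution.}$$
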